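# Double data piling on a single direction

Claude

*Autonomous unpublished manuscript*

**Abstract:** Under a strongly spiked covariance, high-dimensional training data pile on the maximal data piling direction, whereas test data pile on a negatively ridged direction. We ask whether one direction can do both. None in the sample space can, so we allow every direction computed from the centered training data. The model is a factor model with fixed sample size and a nonparametric distribution of loadings. For normal noise with variable-specific variances, we show that the training and test projections are confined to an explicit ellipsoid, and we deduce a complete answer. Both pilings occur on one direction unless the loadings and the mean difference have at least two independent normal components, one of which involves the mean difference. In that exceptional case, for factor scores of full support, no linear classifier that piles the training data is asymptotically perfect. In every other case, a convex program yields such a classifier with the largest possible distance between the test piles. The negative ridge is maximal among all directions only when every component is normal. For identically distributed non-normal noise, there is no exceptional case.

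**MSC2020 subject classifications:** Primary 62H30; secondary 62H25, 62C12, 62E10.

**Keywords and phrases:** Empirical Bayes, high dimension low sample size, interpolation, maximal data piling, negative ridge, Stein's identity.

**Contents:** 1. Introduction. 2. Directions outside the sample space. 3. Simultaneous data piling and perfect classification. 4. Examples. 5. Discussion. Appendix A: Technical details.

## 1. Introduction

We study two-group classification in the high-dimension, low-sample-size (HDLSS) limit of Hall, Marron and Neeman (2005), where $p\to\infty$ and the sample size $n$ stays fixed. Two kinds of data piling are known in this setting. The first takes place on any direction in the nullspace of the within-group covariance matrix $S$, where the training data of each group project to one point. The best known such direction is $w_{\rm MDP}$ of Ahn and Marron (2010). The second, found by Chang, Ahn and Jung (2021), is the asymptotic piling of independent test data. When the common covariance has $m$ eigenvalues of order $p$, it takes place on a negatively ridged direction $v_{\hat\alpha}$, which therefore classifies perfectly in the limit.

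These are different directions. The test data do not pile on $w_{\rm MDP}$, and the training data do not pile on $v_{\hat\alpha}$. *Can both pilings occur on one direction?* If the piles also had the same locations, a single linear function would interpolate the training labels exactly and the test labels asymptotically.

Within the sample space, the span of the centered observations, the answer is no, because $\pm w_{\rm MDP}$ are the only candidates. The maximality theorem of Chang, Ahn and Jung (2021), and its extension to unequal covariances by Kim, Ahn and Jung (2022), also concern only this space. Leaving it may seem pointless, since a random direction orthogonal to the data carries no signal. However, an entrywise nonlinear function of the data leaves the sample space and may still correlate with the parameters.

In this paper we determine what such directions can achieve. With normal noise, the answer depends on the *normal components* of the distribution, across variables, of the mean difference and the factor loadings. If no normal component involves the mean difference, the training and test data can be piled on the same two points. If there is exactly one normal component and it involves the mean difference, both pilings are possible, but the ratio of the two piling distances is forced, and it can be negative. In the remaining case, piling the training data rules out perfect classification. We construct the optimal directions from the training data alone. We also show that $v_{\hat\alpha}$ can be strictly improved unless all components are normal.

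Several of our ingredients have precedents. Goldberg, Papanicolaou and Shkolnik (2022), Gurdogan and Shkolnik (2024) and Yoon and Jung (2024) leave the sample space along reference vectors supplied by the user, in order to correct sample eigenvectors. Entrywise empirical Bayes denoising is used for classification by Greenshtein and Park (2009), and for principal components, with $n$ proportional to $p$, by Zhong, Su and Fan (2022). That denoising helps for non-normal priors is thus familiar. Splitting off normal components is the idea of non-Gaussian component analysis (Blanchard et al., 2006). Our obstruction to piling is a form of the identity of Stein (1981), akin to the fingerprinting argument of Dwork et al. (2015), and removing in-sample bias by functions with zero mean gradient parallels Ma and Ping (2017).

On interpolating classifiers, Bing and Wegkamp (2022) obtain positive results in a factor model with $n\to\infty$, and Wald et al. (2022) obtain a negative result for uniformly oriented means. To our knowledge, neither simultaneous piling nor maximality beyond the sample space has been characterized before.

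## 2. Directions outside the sample space

### 2.1. Training and test projections

Let $X_1,\dots,X_n\in\mathbb R^p$ be the training data, the first $n_1\ge1$ from group 1 and the other $n_2\ge1$ from group 2. Writing $\pi(X)$ for the group of $X$, we assume
$$X_i=\mu_{\pi(X_i)}+Bz_i+(\tau_1\varepsilon_{i1},\dots,\tau_p\varepsilon_{ip})^T. \tag{2.1}$$
The scores $z_i\in\mathbb R^m$ are i.i.d. with a density, mean zero and identity covariance. The $\varepsilon_{ij}$ are i.i.d. with mean zero and variance one. Scores, noise and parameters are independent. A test observation $Y$ follows (2.1) with fresh noise and a fresh score $\zeta$. The number $m\geq1$ is known, and $n\ge m+3$, as the definition of $v_{\hat\alpha}$ also requires.

Let $\theta_j\in\mathbb R^{m+1}$ be the $j$th row of $\Theta=[\mu_1-\mu_2,\ B]$. Coordinates of $\mathbb R^{m+1}$ are numbered $0,\dots,m$, and $e=(1,0,\dots,0)^T$. The location $\mu_2$ is arbitrary.

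**Assumption 1.** *The pairs $(\theta_j,\tau_j)$ are i.i.d. copies of $(\theta,\tau)$, with unknown law $G$. The matrix $M=E\theta\theta^T$ is finite and positive definite, and $0<\tau_-\le\tau\le\tau_+<\infty$.*

**Assumption 2.** *The $\varepsilon_{ij}$ are standard normal.*

Given the parameters, the covariance $BB^T+\mathrm{diag}(\tau_j^2)$ has $m$ eigenvalues of order $p$. The others are bounded, and their average tends to $\bar\tau^2=E\tau^2$. Since $M$ is nonsingular, the mean difference has a component of length of order $\sqrt p$ outside the leading eigenspace. This is a factor version of the strongly spiked model of Chang, Ahn and Jung (2021). Nonrandom parameters are treated in Remark 2.1, and non-normal noise in Section 3.4.

Let $H=1_n^\perp\subset\mathbb R^n$, and write $P_{\mathcal V}$ for the orthogonal projection onto a subspace $\mathcal V$. Let $\ell\in H$ have entries $n_2/n$ on group 1 and $-n_1/n$ on group 2, and let $\ell_Y$ be the corresponding value for $Y$. With $Z=[z_1,\dots,z_n]^T$, the $j$th row of $X=[X_1-\bar X,\dots,X_n-\bar X]$ is
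$$x_j=A\theta_j+\tau_j\xi_j\in H,\qquad A=[\ell,\ P_HZ],\qquad \xi_j=P_H(\varepsilon_{1j},\dots,\varepsilon_{nj})^T.$$

A *direction* is any unit vector $w\in\mathbb R^p$ that is a measurable function of $X$, chosen for each $p>n$. For any $w\in\mathbb R^p$, put
$$t(w)=p^{-1/2}\sum_{j}w_jx_j,\qquad s(w)=p^{-1/2}\sum_jw_j\theta_j=(s_0,s_B^T)^T.$$
The vector $t(w)$ lists the scaled, centered projections of the training data. The first piling, $Sw=0$, means that $t(w)=a\ell$, where $a$ is the signed distance between the training piles.

The vector $s(w)$ governs the test data, since
$$p^{-1/2}w^T(Y-Y')=(\ell_Y-\ell_{Y'})s_0+(\zeta-\zeta')^Ts_B+O_P(p^{-1/2}).$$
The second piling thus means that $s_B\xrightarrow{P}0$, and $s_0$ is then the signed distance between the test piles. We call the piling *simultaneous* if both pilings hold, and *coincident* if moreover $a-s_0\xrightarrow{P}0$.

All limits are taken as $p\to\infty$, conditionally on almost every $Z$. They therefore also hold unconditionally, with limits that depend on $Z$.

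### 2.2. Concentration on an ellipsoid

Let $x=A\theta+\tau\xi$ be a generic row. Its second moment is $C=AMA^T+\bar\tau^2P_H$, which we invert on $H$. Define
$$\Xi=\bar\tau^2(A^TA)^{-1},\qquad L=MA^TC^{-1},\qquad \eta=E(\theta\mid x),\qquad \Gamma=E(\eta-Lx)(\eta-Lx)^T.$$
Here $Lx$ is the best linear predictor of $\theta$, and $\Gamma$ is the gain from predicting nonlinearly. Since $x$ and $\eta-Lx$ are orthogonal in $L^2$, the set
$$\mathcal E=\{(E[f(x)x],\,E[f(x)\theta]):Ef(x)^2\le1\}$$
is the compact ellipsoid of all $(t,s)\in H\times\mathbb R^{m+1}$ satisfying
$$s-Lt\in\mathrm{range}(\Gamma),\qquad t^TC^{-1}t+(s-Lt)^T\Gamma^+(s-Lt)\le1. \tag{2.2}$$
The points of $\mathcal E$ are the limits produced by the vectors $w_j=p^{-1/2}f(x_j)$. No direction can do more.

**Theorem 2.1.** *Suppose Assumptions 1 and 2 hold. For every sequence of directions, the distance from $(t(w),s(w))$ to $\mathcal E$ tends to zero in probability.*

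Appendix A contains the proofs of this and all later results.

If $\Gamma=0$, the training projections determine the test projections. If $\Gamma$ is nonsingular, the two can be chosen independently, up to scale. To describe the cases in between, call $c^T\theta$ a *normal component* if $c^T\theta/\tau$ is normal with mean zero and is independent of the collection
$$\{\tau\}\cup\{\omega^T\theta:\ \omega^TMc=0\}.$$
Let $\mathcal N\subset\mathbb R^{m+1}$ be the set of all such $c$, including $c=0$. It depends only on $G$. We say that the component *involves the mean difference* if $c_0\ne0$.

**Lemma 2.2.** *Suppose Assumptions 1 and 2 hold. Then $\mathcal N$ is a linear subspace, and $\ker\Gamma=(I+\Xi^{-1}M)\mathcal N$. The first condition in (2.2) is equivalent to*
$$\bar\tau^2\,c^Ts=c^TMA^T(t-As)\quad\text{for all }c\in\mathcal N. \tag{2.3}$$

The vector $t-As$ is the contribution of noise to the training projections, and so it measures overfitting. By (2.3), a direction can correlate with a normal component only by overfitting in a prescribed way.

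**Remark 2.1.** *Theorems 2.1, 3.2, 3.4 and 3.5 remain true for nonrandom $(\theta_j,\tau_j)$, with $\tau_j\in[\tau_-,\tau_+]$ (all equal in Theorem 3.5), if their empirical law $G_p$ satisfies $W_2(G_p,G)=O(p^{-\epsilon})$ for some $\epsilon>0$. Here $W_2$ is the quadratic Wasserstein distance. Directions must then be equivariant under permutations of the variables, as $w_{\rm MDP}$, $v_{\hat\alpha}$ and all our constructions are.*

## 3. Simultaneous data piling and perfect classification

### 3.1. Existence of simultaneous piling

Define
$$D_{\max}=\max\{D:(t,De)\in\mathcal E\text{ for some }t\},\qquad D_{\rm sim}=\max\{D:(a\ell,De)\in\mathcal E\text{ for some }a\}.$$
For a prescribed ratio $r$ of the training distance to the test distance, let $D(r)=\max\{D:(rD\ell,De)\in\mathcal E\}$, and put $D_{\rm co}=D(1)$.

By Theorem 2.1 and the compactness of $\mathcal E$, a second piling direction has $|s_0|\le D_{\max}+o_P(1)$. The bound improves to $D_{\rm sim}$ for simultaneous piling and to $D_{\rm co}$ for coincident piling. We call $r$ *attainable* if $D(r)>0$. In that case (2.2) gives
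$$D(r)^{-2}=r^2e^T(M+\Xi)^{-1}e+(e-rL\ell)^T\Gamma^+(e-rL\ell). \tag{3.1}$$

Let $\nu=\bar\tau^2(1/n_1+1/n_2)$ and $\Delta=(1,(\bar z_1-\bar z_2)^T)^T$, where $\bar z_k$ is the mean training score in group $k$.

**Theorem 3.1.** *Suppose Assumptions 1 and 2 hold. The following statements hold with probability one.*

*(a) If $c_0=0$ for all $c\in\mathcal N$, then $D_{\rm co}>0$. Every ratio is attainable if $\mathcal N=\{0\}$, and only $r=1$ is attainable otherwise.*

*(b) If $\mathcal N=\mathrm{span}(c)$ with $c_0\ne0$, then $D_{\rm sim}>0=D_{\rm co}$. The only attainable ratio is*
$$r=1+\frac{\nu c_0}{c^TM\Delta}\notin\{0,1\}.$$

*(c) If $\dim\mathcal N\ge2$ and $c_0\ne0$ for some $c\in\mathcal N$, then $D_{\rm sim}=0$.*

The three cases are exhaustive. Which one holds depends on neither the sample sizes nor the scores.

### 3.2. Perfect classification with piled training data

The optimal functions $f$ depend on $G$ and $Z$, which are unobserved. We now attain the three bounds without estimating either.

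Let $\hat C=X^TX/p$, regarded as an operator on $H$. Let $\hat\Pi$ project onto the eigenvectors of its $n-m-2$ smallest eigenvalues. It estimates the projection $\Pi$ onto $H\cap\mathrm{range}(A)^\perp$.

Fix a dense sequence $\omega_1,\omega_2,\dots$ in $H$ containing no multiple of $\ell$, and put $R=\lceil\log p\rceil$. Retain those $\omega_k$ with $k\le R$ and $\|\hat\Pi\omega_k\|\ge\|\omega_k\|/R$. Each retained $\omega$ gives two vectors $\varphi\in\mathbb R^p$, with entries $p^{-1/2}\cos(\omega^Tx_j)$ and $p^{-1/2}\sin(\omega^Tx_j)$. Whatever the noise variances are, the overfitting of such a vector is asymptotically parallel to $\omega$. Its size can be read off in the range of $\Pi$, where there is no signal. We therefore estimate $As(\varphi)$ by
$$\hat y(\varphi)=t(\varphi)-\frac{\omega^T\hat\Pi\,t(\varphi)}{\omega^T\hat\Pi\omega}\,\omega.$$

List these vectors as $\varphi_1,\varphi_2,\dots$, and write $w_\gamma=\sum_k\gamma_k\varphi_k$ and $\hat y_\gamma=\sum_k\gamma_k\hat y(\varphi_k)$. Consider the convex program
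$$\text{maximize }D\quad\text{subject to}\quad\|\gamma\|_1\le R,\quad\|w_\gamma\|\le1,\quad\|\hat y_\gamma-D\ell\|\le1/R. \tag{3.2}$$
Let $\hat w_{\max}$ be the normalized solution $w_\gamma$. For $\hat w_{\rm sim}$, add the constraint $\|t(w_\gamma)-a\ell\|\le1/R$ with a free variable $a$, project the solution onto the nullspace of $S$, and normalize. For $\hat w_{\rm co}$, do the same with $a=D$. Ties are broken by the smallest $\|\gamma\|_2$, and a zero vector is replaced by $w_{\rm MDP}$.

**Theorem 3.2.** *Suppose Assumptions 1 and 2 hold. Let $*$ be one of $\max$, ${\rm sim}$ and ${\rm co}$, and suppose $D_*>0$. Then $s(\hat w_*)\xrightarrow{P}D_*e$ and*
$$p^{-1/2}\hat w_*^T(Y-\bar X)\xrightarrow{P}D_*\ell_Y.$$
*Hence the rule assigning $Y$ to group 1 when $\hat w_*^T(Y-\bar X)\ge0$ has error probability tending to zero. Moreover, $S\hat w_{\rm sim}=S\hat w_{\rm co}=0$ for every $p$, and $t(\hat w_{\rm co})\xrightarrow{P}D_{\rm co}\ell$ when $D_{\rm co}>0$.*

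In case (c), one might still hope for perfect classification from test piles whose distance shrinks more slowly than their spread. The next result excludes this.

**Theorem 3.3.** *Suppose Assumptions 1 and 2 hold, $G$ is in case (c), and the scores have support $\mathbb R^m$. Let $w$ be any sequence of directions with $Sw=0$. Let $b$ be any threshold, possibly depending on the training data and on the parameters. Then*
$$\liminf_{p\to\infty}\big[\mathbb P\{w^TY<b\mid\pi(Y)=1\}+\mathbb P\{w^TY\ge b\mid\pi(Y)=2\}\big]>0.$$

For scores of full support, then, an asymptotically perfect linear classifier that piles the training data exists if and only if $G$ is not in case (c).

### 3.3. Maximality of the negative ridge

Let $(\hat\lambda_i,\hat u_i)$, $i\le n-2$, be the nonzero eigenpairs of $S$ in decreasing order, and let $d=\bar X_1-\bar X_2$ be the difference of the group means. Let $\tilde\lambda$ be the average of $\hat\lambda_{m+1},\dots,\hat\lambda_{n-2}$. The direction of Chang, Ahn and Jung (2021, equations (2.5) and (3.3)) is
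$$v_{\hat\alpha}\propto-\sum_{i\le m}\frac{\tilde\lambda}{\hat\lambda_i-\tilde\lambda}\hat u_i\hat u_i^Td+P_{\ker S}\,d. \tag{3.3}$$
Their Theorem 3.4 shows that it maximizes the test piling distance within the sample space. We compare it with all directions.

**Theorem 3.4.** *Suppose Assumptions 1 and 2 hold, and let $V=M(M+\Xi)^{-1}M$. Then $s(v_{\hat\alpha})\xrightarrow{P}D_{\rm ridge}\,e$, and*
$$D_{\rm ridge}^{-2}=e^TV^{-1}e,\qquad D_{\max}^{-2}=e^T(V+\Gamma)^{-1}e.$$
*If $\theta/\tau$ is normal with mean zero and independent of $\tau$, then $D_{\max}=D_{\rm ridge}$. For every other $G$, $D_{\max}>D_{\rm ridge}$ with probability one.*

### 3.4. Non-normal noise

Case (c) is a feature of normal noise. If $\rho$ lies in the range of $\Pi$, the numbers $\rho^Tx_j$ are pure noise. A vector formed from centered polynomials of these numbers is asymptotically invisible to the test data. For non-normal noise, such vectors can nevertheless give the training data any projections we wish. Adding one of them to the ridge direction piles the training data where the test data already pile.

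**Theorem 3.5.** *Suppose Assumption 1 holds with constant $\tau$, and $n_1,n_2\ge3$. Suppose the $\varepsilon_{ij}$ are non-normal and have finite moments of all orders. There is a vector $w^\circ$, computed from $X$ without knowledge of $G$ or of the noise law, such that $\|w^\circ\|$ has a finite positive probability limit and*
$$\mathbb P\{p^{-1/2}w^{\circ T}(X_i-\bar X)=\ell_i\text{ for all }i\}\to1,\qquad p^{-1/2}w^{\circ T}(Y-\bar X)\xrightarrow{P}\ell_Y.$$

## 4. Examples

The noise is normal throughout this section.

### 4.1. Normal loadings

Let $\theta$ be normal with mean zero and independent of $\tau$. If $\tau$ is constant, then $\mathcal N=\mathbb R^{m+1}$. The negative ridge is maximal, and simultaneous piling at a positive distance is impossible.

If $\tau$ is not constant, the conditional variance of $c^T\theta/\tau$ depends on $\tau$ for every $c\ne0$, so $\mathcal N=\{0\}$. Any heterogeneity in the noise variances therefore reverses both conclusions.

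### 4.2. Compound symmetry

In the simulation of Chang, Ahn and Jung (2021, Section 4.1), $B=1_p$, $\tau^2=40$ and $n_1=n_2=20$. The entries of the mean difference take two values $\bar\mu\pm\sqrt3/2$ equally often. Since $\theta$ is bounded, $\mathcal N=\{0\}$, and every ratio is attainable.

One ratio can be obtained by hand. Subtracting from $d$ the average of its entries, and dividing by $\sqrt p$, gives a vector with $s\to\frac34e$, $t\to\frac{19}4\ell$ and squared norm tending to $\frac{19}4$. With $\Omega$ the within-group sum of squares of the scores, it follows that, almost surely,
$$D_{\rm sim}\ge\frac{3/4}{\sqrt{19/4}}>\frac{3/4}{\sqrt{19/4+40(\bar\mu+\bar z_1-\bar z_2)^2/\Omega}}=D_{\rm ridge}.$$

### 4.3. Reversed piles

Let $m=1$, let $\tau$ be constant, and let $\theta=(U,U+U')^T$, where $U$ is standard normal and $U'$ is an independent random sign. Then $\mathcal N=\mathrm{span}(e)$, and the forced ratio is
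$$r=1+\frac{\nu}{1+\bar z_1-\bar z_2}.$$
It is negative when $-1-\nu<\bar z_1-\bar z_2<-1$. On this event, the rule based on $\hat w_{\rm sim}$ asymptotically misclassifies every training observation, while its test error tends to zero.

### 4.4. Sparse loadings

Fix $M$ and a constant $\tau$. Let $\theta$ be zero with probability $1-\epsilon$, and otherwise normal with mean zero and covariance $M/\epsilon$. Then $D_{\rm ridge}$ does not depend on $\epsilon$.

The estimator $A^+x\,1\{\|A^+x\|>\epsilon^{-1/4}\}$ shows that $E\|\theta-\eta\|^2\to0$ as $\epsilon\to0$. Hence $\Gamma\to M-V=(M^{-1}+\Xi^{-1})^{-1}$, and (3.1) gives
$$D_{\rm co}\to(e^TM^{-1}e)^{-1/2}.$$
This is the largest piling distance available to someone who knows $\Theta$. Its ratio to $D_{\rm ridge}$ is unbounded as $\tau$ grows. Thus a direction that interpolates the training data can separate the test piles by an arbitrarily larger factor than the negative ridge.

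## 5. Discussion

Within the sample space, one must choose between piling the training data and piling the test data. Outside it, this choice is forced only by the normal structure of case (c). The piling distance also bears directly on accuracy. For normal noise, constant $\tau$ and bounded scores, (A.3) below shows that the conditional error of the rule in Theorem 3.2 is $\exp[-p\{D_*^2\ell_Y^2/(2\tau^2)+o_P(1)\}]$. The strict inequality in Theorem 3.4 is then a strict gain in the error exponent.

Our results are asymptotic. The dictionary in (3.2) was chosen to keep the proof short, and we make no claim about its performance at moderate $p$. Entrywise methods also rely on the independence of the noise across variables, which is stronger than the mixing condition needed for $v_{\hat\alpha}$. For non-normal noise we have proved existence, but we have not determined the largest distance attainable from the data, and we have not treated noise laws that differ between variables.

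## Appendix A: Technical details

### A.1. Preliminary results

We condition on $Z$ throughout. Let $W=H\cap\ell^\perp$, of dimension $n-2>m$. The matrix $P_WZ$ has a density on $W^m$. Almost surely, therefore, $A$ has rank $m+1$ and $\Pi\omega_k\ne0$ for every $k$. We also use that a rational function of $Z$ that is not identically zero is almost surely nonzero.

From $CA=A(M+\Xi)A^TA$ we obtain
$$A^TC^{-1}A=(M+\Xi)^{-1},\qquad L=\bar\tau^{-2}(M^{-1}+\Xi^{-1})^{-1}A^T,\qquad LCL^T=V. \tag{A.1}$$

Let $M_p=\Theta^T\Theta/p$ and $\bar\tau_p^2=\sum_j\tau_j^2/p$. Chebyshev's inequality, applied given the parameters, yields
$$\hat C=AM_pA^T+\bar\tau_p^2P_H+O_P(p^{-1/2}),\qquad \Theta^TX/p\xrightarrow{P}MA^T.$$
The lowest eigenspace of $AM_pA^T+\bar\tau_p^2P_H$ in $H$ is exactly the range of $\Pi$, and its spectral gap has a positive limit. Spectral projections are locally Lipschitz at a gap, so
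$$\|\hat\Pi-\Pi\|=O_P(p^{-1/2}). \tag{A.2}$$
The linear maps $t$ and $s$ have operator norms $\|\hat C\|^{1/2}$ and $\|M_p\|^{1/2}$, which are $O_P(1)$.

Let $\bar z$ be the mean training score and $\bar\varepsilon_j=\sum_i\varepsilon_{ij}/n$. With $\varepsilon_{Yj}$ the noise of $Y$,
$$p^{-1/2}w^T(Y-\bar X)=\ell_Ys_0+(\zeta-\bar z)^Ts_B+p^{-1/2}\sum_jw_j\tau_j\varepsilon_{Yj}-p^{-1/2}\sum_jw_j\tau_j\bar\varepsilon_j. \tag{A.3}$$
For a direction $w$, the third term is $O_P(p^{-1/2})$. Under Assumption 2 so is the fourth, because the $\bar\varepsilon_j$ are then independent of $X$ and the parameters.

### A.2. Proof of Theorem 2.1

*Proof.* Fix $y=(y_1,y_2)\in H\times\mathbb R^{m+1}$. Put $U=y_1^Tx+y_2^T\theta$, and define $U_j$ likewise. The support function of $\mathcal E$ at $y$ is $\sigma(y)=\|E(U\mid x)\|_{L^2}$. Let $U^b$ be $U$ clipped to $[-b,b]$, and let $h(x)=E(U^b\mid x)$. By the Cauchy–Schwarz inequality,
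$$p^{-1/2}\sum_jw_jU_j^b\le p^{-1/2}\sum_jw_j\{U_j^b-h(x_j)\}+\Big\{p^{-1}\sum_jh(x_j)^2\Big\}^{1/2}.$$
Given $X$, the unit vector $w$ is fixed, and the variables $U_j^b-h(x_j)$ are independent, centered and bounded. The $h(x_j)^2$ are i.i.d. and bounded. Applying Hoeffding's inequality to both sums, we find for each $\epsilon>0$ a constant $\kappa>0$ with
$$\mathbb P\Big\{p^{-1/2}\sum_jw_jU_j^b>\|h\|_{L^2}+\epsilon\Big\}\le2\exp(-\kappa p). \tag{A.4}$$

Now $\|h\|_{L^2}\le\sigma(y)+\|U-U^b\|_{L^2}$. Removing the clipping changes the normalized sum by at most $\{p^{-1}\sum_j(U_j-U_j^b)^2\}^{1/2}$, whose mean square is $\|U-U^b\|_{L^2}^2$. Letting $b\to\infty$ gives
$$y_1^Tt(w)+y_2^Ts(w)\le\sigma(y)+o_P(1).$$
The distance from a point $u$ to $\mathcal E$ is $\sup_{\|y\|\le1}\{y^Tu-\sigma(y)\}$. Since $(t(w),s(w))=O_P(1)$, a finite net of values of $y$ completes the proof. □

### A.3. Proof of Lemma 2.2

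*Proof.* We first show that $c\in\mathcal N$ if and only if, almost surely,
$$E\big[(\bar\tau^2c^T\theta-\mathrm i\tau^2c^TM\omega)\exp(\mathrm i\omega^T\theta)\,\big|\,\tau\big]=0\quad\text{for all }\omega\in\mathbb R^{m+1}. \tag{A.5}$$
For $c\ne0$, rescale so that $c^TMc=\bar\tau^2$. Write $\omega=uc+\omega'$ with $c^TM\omega'=0$, and let $\chi(u)=E\{\exp(\mathrm i\omega^T\theta)\mid\tau\}$. Then (A.5) reads $\chi'(u)=-\tau^2u\chi(u)$, that is,
$$\chi(u)=\exp(-\tau^2u^2/2)\chi(0).$$
This holds for all $u$ and $\omega'$ exactly when $c^T\theta/\tau$ is standard normal and independent of $\tau$ and the $\omega'^T\theta$ jointly. For $c\in\mathcal N$, our scaling forces $c^T\theta/\tau$ to have variance one. The equivalence follows. Since (A.5) is linear in $c$, the set $\mathcal N$ is a subspace.

Every $v\in\mathbb R^{m+1}$ can be written uniquely as $v=(M^{-1}+\Xi^{-1})Mc$. By (A.1), $v^TL=\bar\tau^{-2}c^TMA^T$, and so
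$$F_c:=\bar\tau^2v^T(\theta-Lx)=\bar\tau^2c^T\theta-\tau c^TMA^T\xi. \tag{A.6}$$
We have $v\in\ker\Gamma$ if and only if $E(F_c\mid x)=0$. This holds if and only if $E\{F_c\exp(\mathrm iy^Tx)\}=0$ for all $y\in H$. Integrating out $\xi$ and writing $\omega=A^Ty$, the last expectation equals
$$E\big[(\bar\tau^2c^T\theta-\mathrm i\tau^2c^TM\omega)\exp(\mathrm i\omega^T\theta)\exp(-\tau^2\|y\|^2/2)\big].$$
It vanishes under (A.5).

Conversely, suppose it vanishes for all $y$. Since $\Pi\ne0$, we may hold $\omega$ at any given value while $\|y\|^2$ ranges over a half-line. Uniqueness of Laplace transforms, in the variable $\tau^2$, gives the identity in (A.5) almost surely for each $\omega$. Continuity in $\omega$ gives it for all $\omega$ at once. This identifies $\ker\Gamma$.

Finally, $v^T(s-Lt)=0$ rearranges to (2.3). □

### A.4. Proof of Theorem 3.1

*Proof.* By (2.2), the ratio $r$ is attainable exactly when $(t,s)=(r\ell,e)$ satisfies (2.3). Since $Ae=\ell$ and $A^T\ell=(n_1n_2/n)\Delta$, this condition is
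$$\nu c_0=(r-1)\,c^TM\Delta\quad\text{for all }c\in\mathcal N. \tag{A.7}$$
For each fixed $c\ne0$ we have $c^TM\Delta\ne0$ almost surely, because $\bar z_1-\bar z_2$ has a density.

(a) The value $r=1$ solves (A.7). The condition is vacuous if $\mathcal N=\{0\}$, and any nonzero $c\in\mathcal N$ forces $r=1$.

(b) Equation (A.7) has the stated unique solution, and it differs from 1. If $Mc$ is not a multiple of $e$, then $c^TM\Delta$ has a density, so $r\ne0$ almost surely. If $Mc=\kappa e$, then $\kappa c_0=c^TMc>0$, so $r=1+\nu c_0/\kappa>1$.

(c) Since $\dim\mathcal N\ge2$, there is a nonzero $c'\in\mathcal N$ with $c_0'=0$. It forces $r=1$, and then (A.7) fails for any $c\in\mathcal N$ with $c_0\ne0$. □

### A.5. Proof of Theorem 3.2

*Proof.* **Accuracy of $\hat y$.** Consider one of the $2R$ candidate vectors $\varphi$, with entries $p^{-1/2}f(x_j)$ and frequency $\omega$. Then
$$t(\varphi)-As(\varphi)=p^{-1}\sum_jf(x_j)\tau_j\xi_j.$$
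By Stein's identity, the mean of this vector given the parameters is $p^{-1}\sum_j\tau_j^2E\{\nabla f(x_j)\mid\theta_j,\tau_j\}$, a multiple of $\omega$. Its deviation $\delta_\varphi$ from that mean satisfies $E\|\delta_\varphi\|^2\le n\tau_+^2/p$. Hence $\max_\varphi\|\delta_\varphi\|=O_P(\sqrt{R/p})$.

The operator $I-\omega\omega^T\hat\Pi/\|\hat\Pi\omega\|^2$ annihilates $\omega$, and $\Pi A=0$. For a retained $\omega$, therefore,
$$\|\hat y(\varphi)-As(\varphi)\|\le R\,\|\hat\Pi-\Pi\|\,\|As(\varphi)\|+(1+R)\|\delta_\varphi\|.$$
Together with (A.2), this gives
$$\sup_{\|\gamma\|_1\le R}\|\hat y_\gamma-As(w_\gamma)\|=O_P(R^{5/2}p^{-1/2})=o_P(1/R). \tag{A.8}$$

**Nearly optimal feasible points.** Let $\mathcal T$ be the real span of the functions $\cos(\omega_k^Tx)$ and $\sin(\omega_k^Tx)$. It is dense in $L^2$ of the law of $x$, because a function orthogonal to $\mathcal T$ defines a finite signed measure whose Fourier transform vanishes on a dense set.

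The map $Jf=(E[f(x)x],E[f(x)\theta])$ is continuous and has finite rank. Thus $J(\mathcal T)$ is its whole range, and $J$ has a linear right inverse with values in $\mathcal T$.

Let $f$, with $\|f\|_{L^2}\le1$, attain $D_*$, and fix $\epsilon\in(0,1)$. Approximate $(1-\epsilon)f$ in $\mathcal T$, and correct the approximation with the right inverse. This gives $f_\epsilon\in\mathcal T$ with
$$Jf_\epsilon=(1-\epsilon)Jf,\qquad\|f_\epsilon\|_{L^2}<1.$$
With probability tending to one, its finitely many frequencies are retained, its coefficients have $\ell_1$ norm at most $R$, and the vector $w_j=p^{-1/2}f_\epsilon(x_j)$ has norm at most one. Since $f_\epsilon$ is bounded,
$$(t(w),s(w))=Jf_\epsilon+O_P(p^{-1/2}). \tag{A.9}$$
By (A.8) and (A.9), this vector is feasible with $D=(1-\epsilon)D_*$, with probability tending to one. So the optimal value satisfies $\hat D\ge D_*-o_P(1)$.

**The solution.** Let $w$ be the optimal $w_\gamma$. By (A.8) and the injectivity of $A$, we have $s(w)=\hat De+o_P(1)$. In the cases sim and co, the component of $w$ in the range of $S$ has squared norm
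$$t(w)^T(P_W\hat CP_W)^+t(w)=O_P(R^{-2}).$$
Projecting onto $\ker S$ thus changes $t(w)$ and $s(w)$ by $o_P(1)$. We keep the notation $w$ for the projected vector.

Since $D_*>0$ and the operator norm of $s$ is $O_P(1)$, we have $1/\|w\|=O_P(1)$. The normalized vector therefore has the required type of piling, with $s_0=\hat D/\|w\|+o_P(1)$. Theorem 2.1 gives $\hat D/\|w\|\le D_*+o_P(1)$. As $\|w\|\le1$, we conclude that $\hat D/\|w\|\xrightarrow{P}D_*$. The remaining claims follow from the constraints and (A.3). □

### A.6. Proof of Theorem 3.3

*Proof.* Let $c\in\mathcal N$ with $c^TMc=\bar\tau^2$, and write $\theta=\bar\tau^{-2}Mc\,(c^T\theta)+\theta'$. Each coordinate of $\theta'$ has the form $\omega^T\theta$ with $\omega^TMc=0$. Given $(\tau,\theta')$, the variable $c^T\theta$ is therefore normal with mean zero and variance $\tau^2$.

Under the same conditioning, $x$ and the variable $F_c$ of (A.6) are jointly normal, with covariance $\tau^2AMc-\tau^2AMc=0$. Hence
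$$E(F_c\mid x)=0,\qquad E(F_c^2\mid x)\le\tau_+^2(\bar\tau^4+\|AMc\|^2).$$
Given $X$, the copies $F_{c,j}$ are independent and $w$ is fixed, so $\sum_jw_jF_{c,j}$ has a bounded second moment. This gives a quantitative form of (2.3):
$$\bar\tau^2c^Ts(w)-c^TMA^T\{t(w)-As(w)\}=p^{-1/2}\sum_jw_jF_{c,j}=O_P(p^{-1/2}).$$
When $t(w)=a\ell$, it becomes
$$\nu c_0s_0-(a-s_0)c^TM\Delta=O(\|s_B\|)+O_P(p^{-1/2}).$$
Apply this first to a nonzero $c'\in\mathcal N$ with $c_0'=0$, which bounds $a-s_0$. Then apply it to a $c\in\mathcal N$ with $c_0\ne0$. We obtain
$$|s_0|=O(\|s_B\|)+O_P(p^{-1/2}).$$

Put $\sigma^2=p^{-1}\sum_jw_j^2\tau_j^2\ge\tau_-^2/p$. The ratio $|s_0|/(\|s_B\|^2+\sigma^2)^{1/2}$ is tight for almost every $Z$, and hence tight unconditionally. Choose $K$ so that it is at most $K$ with probability at least $1/2$ for all large $p$.

Condition on the training data and the parameters, on this event. After a shift and a positive rescaling, $w^TY$ is distributed as $U_y$ in group 2 and as $U_y+u$ in group 1. Here $|u|\le K$ and $U_y=y^T(\zeta^T,N)^T$, where $y$ is a unit vector and $N$ is an independent standard normal variable.

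If the transformed threshold is nonpositive, the error in group 2 is at least $\mathbb P(U_y>K)$. If it is positive, the error in group 1 is at least $\mathbb P(U_{-y}>K)$. The function $y\mapsto\mathbb P(U_y>K)$ is positive and lower semicontinuous on the unit sphere, so it has a positive minimum. □

### A.7. Proof of Theorem 3.4

*Proof.* **The ridge distance.** Let $\delta=\ell/\|\ell\|^2$, so that $d=X\delta$. Let $(\phi_i,q_i)$ be the eigenpairs of $P_W\hat CP_W$ on $W$ in decreasing order, and let $\tilde\phi$ be the average of the $\phi_i$ with $i>m$. Then $\hat u_i=Xq_i/\sqrt{p\phi_i}$, and the $\hat\lambda_i$ are a common multiple of the $\phi_i$. The right side of (3.3) equals $X\hat\beta$, where
$$\hat\beta=\delta-\sum_{i\le m}\frac{q_iq_i^T\hat C\delta}{\phi_i-\tilde\phi}-\sum_{i>m}\frac{q_iq_i^T\hat C\delta}{\phi_i}.$$
Put $C_0=AMA^T$. Since $P_W\delta=0$ and $\Pi C_0=0$,
$$\hat\beta\xrightarrow{P}\beta=\delta-(P_WC_0P_W)^+C_0\delta.$$
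The limit satisfies $\beta\in\mathrm{range}(A)$, $P_WC_0\beta=0$ and $\beta^T\ell=1$. Thus $C_0\beta=\kappa\ell$ with $\kappa=\beta^TC_0\beta>0$, and $\beta=\kappa A(A^TA)^{-1}M^{-1}e$. Consequently
$$s(v_{\hat\alpha})\xrightarrow{P}\frac{MA^T\beta}{(\beta^TC\beta)^{1/2}}=\frac{e}{\{e^TM^{-1}(M+\Xi)M^{-1}e\}^{1/2}}=\frac e{(e^TV^{-1}e)^{1/2}}.$$

**The comparison.** By (A.1), $E\eta\eta^T=V+\Gamma$. The projection of $\mathcal E$ onto its second factor is therefore $\{s:s^T(V+\Gamma)^{-1}s\le1\}$, which gives $D_{\max}$. Moreover,
$$e^T(V+\Gamma)^{-1}e=\max_y\,(2y^Te-y^TVy-y^T\Gamma y).$$
So $D_{\max}\ge D_{\rm ridge}$, with equality exactly when $V^{-1}e\in\ker\Gamma$. Direct multiplication gives
$$V^{-1}e=(I+\Xi^{-1}M)M^{-1}\Xi M^{-1}e.$$
By Lemma 2.2, equality holds exactly when $\Xi M^{-1}e\in M\mathcal N$.

By (A.5), $\mathcal N=\mathbb R^{m+1}$ if and only if $\theta/\tau$ is normal with mean zero and independent of $\tau$. Equality holds in that case.

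Otherwise choose $y\ne0$ orthogonal to $M\mathcal N$. As $Z$ varies, $A^TA$ takes every positive definite value whose $(0,0)$ entry is $\|\ell\|^2$. So $\Xi$ takes every positive definite value up to a scalar factor. The rational function $y^T\Xi M^{-1}e$ of $Z$ is therefore not identically zero, and it is nonzero almost surely. □

### A.8. Proof of Theorem 3.5

*Proof.* Let $\rho$ and $\hat\rho$ be the first columns of $\Pi$ and $\hat\Pi$. Write $\rho^k$ for the entrywise power, and $\sigma_k(\rho)=\sum_i\rho_i^k$. Let $\kappa_k$ be the $k$th cumulant of $\tau\varepsilon_{11}$.

**A spanning property.** Let $g$ be the first column of $P_W$, and take any $y\in W$ with $y_1\ne0$. Choose $Z$ so that the range of $P_WZ$ is an $m$-dimensional subspace of $W\cap y^\perp$ containing $g-y_1y/\|y\|^2$. Then $\rho=y_1y/\|y\|^2$. Since $\rho$ is rational in $Z$, every nonzero homogeneous polynomial on $W$ is almost surely nonzero at $\rho$.

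As $n_1,n_2\ge3$, this applies to $\rho_i$ and to $\rho_i\pm\rho_{i'}$ for $i\ne i'$. It also applies to $\sigma_k$ for $k\ge2$, as evaluation at $(2,-1,-1,0,\dots,0)$ shows. Almost surely, then, the $|\rho_i|$ are distinct and positive, and $\sigma_k(\rho)\ne0$ for all $k\ge2$.

If only finitely many $\kappa_k$ were nonzero, the moment series would be entire and the characteristic function would be the exponential of a polynomial. The theorem of Marcinkiewicz (1939) states that such a polynomial has degree at most two. Hence infinitely many $\kappa_k$ are nonzero.

It follows that the vectors $\kappa_{k+1}\rho^k$, $k\ge1$, span $\mathbb R^n$. Indeed, if $y\ne0$, then for large $k$ the sum $\sum_iy_i\rho_i^k$ is dominated by a single term and is nonzero. Let $K$ be the first index at which these vectors span $\mathbb R^n$.

**Polynomials of pure noise.** Put $V_j=\rho^Tx_j=\tau\sum_i\rho_i\varepsilon_{ij}$ and $\hat V_j=\hat\rho^Tx_j$. Define the Appell polynomials $Q_k$ by the formal power series
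$$\sum_{k\ge0}Q_k(v)\frac{u^k}{k!}=\frac{\exp(uv)}{E\exp(uV_1)}.$$
By independence, $E\{\tau\varepsilon_{i1}\exp(uV_1)\}/E\exp(uV_1)=\sum_k\kappa_{k+1}(u\rho_i)^k/k!$ as formal series. For $k\ge1$, therefore,
$$EQ_k(V_1)=0,\qquad E\{\tau\varepsilon_{i1}Q_k(V_1)\}=\kappa_{k+1}\rho_i^k. \tag{A.10}$$
Define $\hat Q_k$ in the same way from the empirical moments of the $\hat V_j$. Let $\psi_k\in\mathbb R^p$ have entries $p^{-1/2}\hat Q_k(\hat V_j)$.

By (A.2), $\sum_j(\hat V_j-V_j)^2=O_P(1)$. Also $\max_j|V_j|=O_P(p^\epsilon)$ for every $\epsilon>0$. For each fixed $k$, the mean value theorem then gives
$$\Big\{p^{-1}\sum_j(\hat V_j^k-V_j^k)^2\Big\}^{1/2}=O_P(p^{-1/4}).$$
The coefficients of $\hat Q_k$ are polynomials in the empirical moments. So $\psi_k$ is within $O_P(p^{-1/4})$ of the vector with entries $p^{-1/2}Q_k(V_j)$. Since the $V_j$ are independent of $\Theta$, Chebyshev's inequality and (A.10) give, with errors $O_P(p^{-1/4})$,
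$$s(\psi_k)\to0,\qquad t(\psi_k)\to\kappa_{k+1}P_H\rho^k,\qquad p^{-1/2}\sum_j\psi_{kj}\tau\bar\varepsilon_j\to\kappa_{k+1}\sigma_k(\rho)/n. \tag{A.11}$$
Hence the observable vector
$$h_k=t(\psi_k)+\frac{\sigma_k(\hat\rho)}{n\,\sigma_{k+1}(\hat\rho)}\{\hat\rho^Tt(\psi_k)\}\,1_n$$
equals $\kappa_{k+1}\rho^k+O_P(p^{-1/4})$.

Let $\hat K$ be the first $k$ with $n\le k\le R$ for which the $n$th singular value of $[h_1,\dots,h_k]$ exceeds $1/R$. Then $\mathbb P(\hat K=K)\to1$.

**The construction.** Put
$$\hat\tau^2=\frac{\mathrm{tr}(\hat\Pi\hat C)}{n-m-2},\qquad\hat C_0=(P_H-\hat\Pi)(\hat C-\hat\tau^2P_H),\qquad v=p^{-1/2}X\hat C_0^+\ell.$$
The matrix $\hat C_0$ has rank at most $m+1$ and converges to $C_0=AMA^T$. Thus $\hat C_0^+\xrightarrow{P}C_0^+$, and $s(v)\xrightarrow{P}MA^TC_0^+\ell=e$. Define
$$\gamma=[h_1,\dots,h_{\hat K}]^+\{\ell-t(v)\},\qquad w^\circ=v+\sum_{k\le\hat K}\gamma_k\psi_k,$$
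and set $w^\circ=v$ if any of these quantities is undefined. The coefficients $\gamma$ converge in probability. With probability tending to one,
$$\sum_k\gamma_kh_k=\ell-t(v)\in H.$$

Applying $P_H$ to this equation gives $t(w^\circ)=\ell$. Applying $1_n^T$, and using (A.11), shows that $\sum_k\gamma_k\psi_k$ contributes $o_P(1)$ to the last term of (A.3). So does $v$, because $E(x_j\bar\varepsilon_j)=0$. Finally, $s(w^\circ)\xrightarrow{P}e$ by (A.11), and (A.3) gives the limit for $Y$.

The norm of $w^\circ$ converges by the law of large numbers. Its limit is positive because $t(w^\circ)=\ell\ne0$. □

### A.9. Proof of Remark 2.1

*Proof.* We first transfer Theorem 2.1. Draw $(\theta_j',\tau_j')$ i.i.d. from $G$, with empirical law $G_p'$. Match them to the nonrandom parameters by a permutation $\varsigma$ that minimizes the total squared distance. The expected minimum is $p\,EW_2^2(G_p',G_p)=o(p)$, since $G$ has a finite second moment.

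Let $\mathbb Q$ be the joint law of the primed parameters and of rows $x_j$ generated from them. Let $\mathbb P'$ be the joint law when $x_j$ is instead generated from $(\theta_{\varsigma(j)},\tau_{\varsigma(j)})$. For standard deviations in $[\tau_-,\tau_+]$, the Kullback–Leibler divergence between two of the normal row laws is at most a constant times the squared distance between their parameters. Hence $\mathrm{KL}(\mathbb P'\|\mathbb Q)=o(p)$.

For any event $\mathcal B$,
$$\mathbb P'(\mathcal B)\le\frac{\mathrm{KL}(\mathbb P'\|\mathbb Q)+\log2}{\log\{1/\mathbb Q(\mathcal B)\}}.$$
So the event in (A.4), formed with the $\theta_j'$, has $\mathbb P'$-probability tending to zero. Clipping is Lipschitz, so replacing $\theta_j'$ by $\theta_{\varsigma(j)}$ changes the normalized sum by $o_P(1)$. By equivariance, the resulting sum has the same law as in the original nonrandom model. There $p^{-1}\sum_jE(U_j-U_j^b)^2\to\|U-U^b\|_{L^2}^2$, and the proof ends as in Section A.2.

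In the other proofs, the noise averages are controlled conditionally on the parameters, and the parameter averages converge because $W_2(G_p,G)\to0$. A rate for the latter is needed only in (A.9). The conditional mean of $f_\epsilon(x)(x,\theta)$ given $(\theta,\tau)$ has gradient $O(1+\|\theta\|)$. Thus (A.9) holds with the additional error $O\{W_2(G_p,G)\}=o(1/R)$, which suffices. □
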